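# Attacking the Tail Is Almost Enough: One-Class Reductions and the Duality Gap of Distributionally Robust AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

In Distributionally Robust AUC (DRAUC), an attacker spends a Wasserstein budget on moving both classes. Dai et al. observed that when each class is a single point, a cheap attack moves mainly the tail class. We ask what the attacker loses, for arbitrary data and the true 0-1 AUC, by moving only one class and announcing the attack in advance. Let $p$ be the proportion of the tail class. Among announced attacks, leaving the head class untouched costs at most $p/2$ in AUC, and the two-class ranking risk is at most the sum of the two one-class risks. Both bounds are attained for every $p$. On a finite sample, two linear programs then give a scorer whose robust risk is within a factor 4 of the best possible. Finally, for randomized scorers we show that the minimax theorem fails for DRAUC, and that the worst-case duality gap is $\Theta(p^{2/3})$ as $p\to0$.

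## 1 Introduction

AUC is a standard metric for long-tailed classification. To protect it against distribution shift, Dai et al. [1] optimize its worst case over a Wasserstein ball. The resulting problem is nonconvex in the attack, because AUC depends on the product of the two class distributions. They therefore minimize an upper bound on a square-loss surrogate.

Their Proposition 2 hints at more structure. If each class collapses to one point, moving both points to their barycenter destroys the AUC, and almost all of the movement falls on the tail class. This concerns one data set and one scorer, which leaves the following question:

<p align="center"><b><i>For arbitrary data, how close is the worst one-class attack to the worst attack?</i></b></p>

There are three obstacles. **1)** The ranking risk is bilinear in the two classes, so a joint attack can exploit an interaction that neither one-class attack has. **2)** A robust scorer is chosen before the attack, and no minimax theorem is available to reverse this order. **3)** Optimal responses to one-class attacks can rely on ties, which a tiny movement of the other class breaks.

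For **1)** and **2)**, we combine dual solutions of the two one-class problems into a single scorer, and bound its ROC convex hull under every joint attack. For **3)**, we round the score at random and pool neighboring levels at random.

Our contributions are as follows.

- **Structurally:** We prove sharp reductions from two-class attacks to one-class attacks (Theorem 2). The example of [1] is an equality case of each.
- **Game-theoretically:** We show that the announced tail attack determines the value of the DRAUC game up to $4p^{2/3}$, and that this is the true order of the worst-case duality gap (Theorems 3 and 4).
- **Algorithmically:** We give a polynomial-time 4-approximation of the optimal robust 0-1 ranking risk over all measurable scorers.

## 2 Related Works

### 2.1 AUC Optimization

Without an attacker, the likelihood ratio maximizes AUC [2]. Robust variants include adversarial AUC training [3], a hinge-loss model with a Wasserstein ball on pairs [4], and DRAUC [1]. These works optimize surrogates and do not compare the outcome with the optimal robust 0-1 AUC.

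We borrow three tools. The dual variables are Wang's p\*-variables [5], which generalize mid p-values. Lemma 2 is a form of the pool-adjacent-violators construction of the ROC convex hull [6]. Lemma 3 rests on a finite version of the description of extreme points under majorization [7]. We prove the forms that we need.

### 2.2 Distributionally Robust Optimization

Least favorable pairs exist for ambiguity sets given by 2-alternating capacities [8]. Minimax equalities are also known for Wasserstein-robust testing [9] and adversarial classification [10, 11]. In [9–11] the risk is linear in the pair of class distributions, which is false for AUC. The idea of transporting one class onto the sample points of the other appears in [9], for the 1-Wasserstein cost.

Products of Wasserstein-ambiguous distributions are studied in [12, 13]. These papers give convex relaxations, with exactness results for separable or concave losses. The 0-1 ranking loss is neither. We know of no earlier bound on its duality gap over these balls, or on the value of one-class attacks.

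## 3 Preliminaries

Let $(\mathcal X,d)$ be a metric space whose closed balls are compact, such as a closed subset of $\mathbb R^n$. The class distributions $P_+,P_-$ are arbitrary Borel probability measures. The positive class has proportion $p\in(0,1)$, and we call it the tail class. Put $k=p/(1-p)$.

### 3.1 Ranking Risks

A scorer is a Borel function $f:\mathcal X\to\mathbb R$. Its loss on a positive $x$ and a negative $y$ is
$$\kappa_f(x,y)=\mathbb I[f(x)<f(y)]+\tfrac12\mathbb I[f(x)=f(y)].$$
For $Q=(Q_+,Q_-)$ and independent $X\sim Q_+$, $Y\sim Q_-$, define
$$R(f,Q)=\mathbb E\,\kappa_f(X,Y)=1-\mathrm{AUC},\qquad R^*(Q)=\inf_fR(f,Q),$$
$$R^{\rm hull}(f,Q)=\inf_{r\text{ nondecreasing}}R(r\circ f,Q),\qquad R^{\le}(f,Q)=\Pr[f(X)\le f(Y)].$$
Here $R^{\rm hull}$ is the area above the ROC convex hull. The risk $R^\le$ counts ties as errors, as Proposition 2 of [1] does. Since $f(x)\le f(y)$ implies $\kappa_{r\circ f}(x,y)\ge\frac12$,
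$$R^*\le R^{\rm hull}\le R\le R^\le\le2R^{\rm hull}.\tag{1}$$

### 3.2 Distributionally Robust Optimization

Let $\mathcal W$ be the optimal transport cost for $d^2$. With the label-preserving cost of [1, Appendix A.1], the distribution-free ambiguity set of budget $\epsilon>0$ is
$$\mathcal Q=\{Q:\ p\,\mathcal W(P_+,Q_+)+(1-p)\,\mathcal W(P_-,Q_-)\le\epsilon\}.$$
We study three values:
$$B=\sup_{Q\in\mathcal Q}R^*(Q),\qquad V=\inf_F\sup_{Q\in\mathcal Q}\mathbb E\,R(F,Q),\qquad V^\le=\inf_f\sup_{Q\in\mathcal Q}R^\le(f,Q).$$
In $B$ the attack is announced. In $V$ the scorer $F$ is a jointly measurable random function, and the attacker knows only its law. The **duality gap** is $V-B$.

The announced tail-only and head-only attacks have values
$$T(e)=\sup_{\mathcal W(P_+,Q_+)\le e}R^*(Q_+,P_-),\qquad H(e)=\sup_{\mathcal W(P_-,Q_-)\le e}R^*(P_+,Q_-).$$
We abbreviate $T=T(\epsilon/p)$ and $H=H(\epsilon/(1-p))$. From the definitions,
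$$\max\{T,H\}\le B\le V\le V^\le.$$

Write $h^\lambda(x)=\sup_z\{h(z)-\lambda d(x,z)^2\}$. We use the following duality.

**Theorem 1 ([14, 15]).** For bounded continuous $h$ and $e>0$,
$$\sup_{\mathcal W(P,Q)\le e}\mathbb E_Qh=\inf_{\lambda>0}\{\lambda e+\mathbb E_Ph^\lambda\}.$$

## 4 Method

All proofs are in Appendix A.

### 4.1 Warm Up: Attacking One Class

Call a random variable $Z\ge0$ **admissible** if $\mathbb E(t-Z)_+\le t^2/2$ for all $t\ge0$. These are the p\*-variables of [5].

**Definition 1 (Certificates).** A *tail certificate* is a pair $(h,\lambda)$, with $h:\mathcal X\to[0,1]$ and $\lambda>0$, such that $h$ is admissible under $P_-$ and $\sqrt{h/\lambda}$ is 1-Lipschitz. Its value at budget $e$ is $\lambda e+\mathbb E_{P_+}h^\lambda$. A *head certificate* $(g,\mu)$ is defined by exchanging the classes.

One can read $h(x)$ as the fraction of negatives allowed to outrank a positive placed at $x$.

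**Proposition 1 (One-Class Duality).** For $e>0$, $T(e)$ is the infimum of the values of tail certificates at budget $e$. The same holds for $H(e)$ and head certificates.

### 4.2 Deterministic Scorers: Two Classes Reduce to One

A certificate is built on the assumption that one class stays fixed. The next theorem shows that certificates also protect against joint attacks.

**Theorem 2 (One-Class Reductions).** Let $(h,\lambda)$ be a tail certificate of value $U_+$ at budget $\epsilon/p$. Let $(g,\mu)$ be a head certificate of value $U_-$ at budget $\epsilon/(1-p)$. For every $Q\in\mathcal Q$,
$$\textbf{(a)}\ \ R^{\rm hull}\Big(\frac g\mu-\frac h\lambda,\,Q\Big)\le U_++U_-,\qquad\textbf{(b)}\ \ R^{\rm hull}(-h,Q)\le U_++\frac p2.$$
Consequently,
$$B\le T+\min\{H,\,p/2\},\qquad V^\le\le2T+\min\{2H,\,p\}.\tag{2}$$

In particular, $B$, $V$ and $V^\le$ all lie between $\max\{T,H\}$ and $4\max\{T,H\}$, however small the risk is. Example 1 shows that (2) is sharp for every $p$.

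### 4.3 Randomized Scorers: The Duality Gap

Deterministic scorers can remain a constant above $T$ even as $p\to0$ (Example 3). Randomization removes this loss.

**Theorem 3 (Approximate Minimax Theorem).** For all $\mathcal X$, $P_\pm$, $\epsilon$ and $p$,
$$T\le B\le V\le T+4p^{2/3}.$$

Since $B\le T+p/2$, one might expect the error here to be of order $p$ too. It is not.

**Theorem 4 (The Exponent Is Optimal).** Let $\mathcal X=[0,1]$ and $P_+=\delta_0$, and let $P_-$ have density $2y$. For every $p\le1/8$ there is a budget $\epsilon$ with
$$V\ge T+p^{2/3}/1000.$$
Hence $V-B\ge p^{2/3}/1000-p/2$, and the worst-case duality gap is $\Theta(p^{2/3})$ as $p\to0$.

Thus the DRAUC game can fail to have a saddle point even on an interval and with randomized scorers. In the worst case, access to the head class is worth order $p$ to an attacker who moves first, and order $p^{2/3}$ to one who moves second.

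### 4.4 Distribution-aware DRAUC

The distribution-aware set of [1] imposes $\mathcal W(P_\pm,Q_\pm)\le\epsilon_\pm$ separately, with $\epsilon_\pm>0$. We mark the corresponding values by the subscript Da.

**Corollary 1.** We have
$$\max\{B_{\rm Da},\,\tfrac12V^\le_{\rm Da}\}\le\Big(\sqrt{T(\epsilon_+)}+\sqrt{H(\epsilon_-)}\Big)^2.$$
If $\epsilon_-<\epsilon_+$, then $V_{\rm Da}\le T(\epsilon_+)+5(\epsilon_-/\epsilon_+)^{2/5}$, and the exponent $2/5$ cannot be increased.

### 4.5 Algorithm

Let $P_+$ and $P_-$ be the empirical distributions of $x_1,\dots,x_{n_+}$ and $y_1,\dots,y_{n_-}$. Consider the program
$$\min_{\lambda,\psi_i,h_j\ge0}\ \frac{\lambda\epsilon}p+\frac1{n_+}\sum_i\psi_i\quad\text{s.t.}\quad h_j\le\psi_i+\lambda d(x_i,y_j)^2\ \ \forall i,j,\qquad\sum_{j\in A}h_j\ge\frac{|A|^2}{2n_-}\ \ \forall A.\tag{3}$$
The sum of the $m$ smallest $h_j$ equals $\max_t\{mt-\sum_j(t-h_j)_+\}$. So (3) can be written as a linear program of polynomial size.

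**Algorithm 1.**

1. Solve (3) and set $h(z)=\min\{1,\min_i[\psi_i+\lambda d(x_i,z)^2]\}$.
2. Exchange the classes, replace $p$ by $1-p$, and obtain $(g,\mu)$ in the same way.
3. Return $f=g/\mu-h/\lambda$, or a constant scorer if $\lambda\mu=0$.

**Corollary 2.** The value of (3) is $T$, and the output satisfies
$$\sup_{Q\in\mathcal Q}R^\le(f,Q)\le2(T+H)\le4V.$$

The output is a difference of two weighted nearest-neighbor scores. The guarantee covers attacks supported anywhere in $\mathcal X$.

## 5 Examples

All three examples use $\mathcal X=\mathbb R$.

**Example 1 (The attack of [1] is extremal).** Let $P_+=\delta_1$, $P_-=\delta_0$ and $\epsilon=p(1-p)$. Both classes can be moved to the point $p$, so $B=\frac12$ and $V^\le=1$. Since $R^*(Q_+,\delta_0)=\frac12Q_+(\{0\})$, we get $T=(1-p)/2$, and likewise $H=p/2$. Both bounds in (2) are equalities, with either term of the minimum. At $p=\frac12$ we have $V^\le=4\max\{T,H\}$.

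**Example 2 (A multiplicative bound needs the head attack).** Let $P_+=\delta_0$, $P_-=b\delta_1+(1-b)\delta_{1/\sqrt b}$ and $\epsilon=(1-p)b$. Moving the atom at 1 to 0 gives $H\ge b/2$. Under $f(x)=-x$, a positive at $x$ loses at most $2bx^2$ against $P_-$, so $T\le2b^2/k$. Hence $H/T\to\infty$ as $b\to0$.

**Example 3 (Theorem 3 needs randomization).** Let $P_+=\delta_0$ and $\epsilon=3p/8$. Let $P_-$ be uniform on $y_1=\sqrt{3/8}$ and $y_2=\sqrt{5/8}$. The certificate $(\min\{1,x^2\},1)$ gives $T\le3/8$. If $f(y_1)\le f(y_2)$, moving all positives to $y_1$ gives $R\ge\frac12$. Otherwise, moving mass $\frac35$ to $y_2$ gives $R\ge\frac9{20}$. So every deterministic scorer has robust risk at least $T+\frac3{40}$, for every $p$.

## 6 Conclusion and Future Works

The tail attack that [1] found for two point masses reflects a general law. Announced one-class attacks determine the optimal robust ranking risk within a factor 4. The tail attack alone determines its randomized version within an additive $O(p^{2/3})$, and this order is optimal.

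Our benchmark is the class of all measurable scorers, so the results do not bound the optimum of a fixed architecture. We have not run experiments. The constants in Theorems 3 and 4 are far apart, and we do not know whether $V\le T+H$ always holds.

## Appendix A Proofs

For $Q\in\mathcal Q$, let $(X_0,X)$ and $(Y_0,Y)$ be independent optimal couplings of $(P_+,Q_+)$ and $(P_-,Q_-)$. Put $D_+=d(X_0,X)$ and $D_-=d(Y_0,Y)$. The budget constraint reads $\mathbb ED_+^2+\mathbb ED_-^2/k\le\epsilon/p$.

Since $h(X)\le h^\lambda(X_0)+\lambda D_+^2$, a tail certificate of value $U_+$ at budget $\epsilon/p$ satisfies
$$\mathbb Eh(X)+\frac\lambda k\,\mathbb ED_-^2\le U_+.\tag{4}$$
We also use the Cauchy–Schwarz inequality in the form
$$\alpha a^2+\beta b^2\ge\frac{\alpha\beta}{\alpha+\beta}(a+b)^2\qquad(\alpha\ge0,\ \beta>0).\tag{5}$$

### A.1 Proof of Proposition 1

**Lemma 1.** A variable $Z\ge0$ is admissible if and only if $\mathbb E[Z;A]\ge\Pr(A)^2/2$ for every event $A$. If $Z$ is admissible, then:

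1. $\mathbb E[\chi Z]\ge\frac12\mathbb E\min\{\chi,\chi'\}$ for every random variable $\chi\ge0$ with independent copy $\chi'$.
2. $\min\{Z,c\}$ is admissible whenever its mean is at least $\frac12$. This holds for $c=1$.
3. If $Z'\ge0$, $\gamma>0$ and $\mathbb E|Z'-Z|\le\gamma^2/2$, then $Z'+\gamma$ is admissible.

*Proof.* Admissibility gives $\mathbb E[Z;A]\ge t\Pr(A)-t^2/2$, and we take $t=\Pr(A)$. Conversely, $A=\{Z<t\}$ gives $\mathbb E(t-Z)_+\le t\Pr(A)-\Pr(A)^2/2\le t^2/2$.

For 1, take $A=\{\chi>t\}$ and integrate over $t$.

For 2, nothing changes when $t\le c$. When $t>c$, we have $\mathbb E(t-\min\{Z,c\})_+\le t-\frac12\le t^2/2$. Also $\mathbb E\min\{Z,1\}=1-\mathbb E(1-Z)_+\ge\frac12$.

For 3, $\mathbb E(t-\gamma-Z')_+$ vanishes when $t\le\gamma$. Otherwise it is at most $(t-\gamma)^2/2+\gamma^2/2\le t^2/2$. ∎

**Step 1): Certificates give upper bounds.** Suppose $\mathcal W(P_+,Q_+)\le e$. Let $\ell$ be the density of the part of $Q_+$ that is absolutely continuous with respect to $P_-$. Set $f=1$ on a $P_-$-null set carrying the singular part, and $f=\ell/(1+\ell)$ elsewhere. Symmetrization and Lemma 1 give
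$$R(f,(Q_+,P_-))=\tfrac12\iint\min\{\ell(x),\ell(y)\}\,dP_-dP_-\le\int\ell h\,dP_-\le\mathbb E_{Q_+}h\le\lambda e+\mathbb E_{P_+}h^\lambda.$$

**Step 2): Exchanging the order.** Let $\mathcal H$ be the convex set of bounded continuous functions $h\ge0$ that are admissible under $P_-$. For any scorer $f$, the function $h_f(x)=\int\kappa_f(x,y)\,dP_-(y)$ is admissible, because
$$\int_Ah_f\,dP_-\ge\iint_{A\times A}\kappa_f\,dP_-dP_-=P_-(A)^2/2.$$
Approximate $h_f$ in $L^1(P_-+Q_+)$ by continuous $[0,1]$-valued functions, and apply part 3 of Lemma 1. This shows $\inf_{h\in\mathcal H}\mathbb E_{Q_+}h\le R^*(Q_+,P_-)$.

The ball $\{Q_+:\mathcal W(P_+,Q_+)\le e\}$ is convex and weakly closed. It is tight, since $Q_+(d(\cdot,K)>r)\le P_+(K^c)+e/r^2$ for compact $K$. Sion's theorem [16] allows one to exchange inf and sup for a separately affine, separately continuous function on two convex sets, one of them compact. Hence
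$$\inf_{h\in\mathcal H}\ \sup_{\mathcal W(P_+,Q_+)\le e}\mathbb E_{Q_+}h\le T(e).$$
By Theorem 1, for each $\gamma>0$ there are $h_0\in\mathcal H$ and $\lambda>0$ with $\lambda e+\mathbb E_{P_+}h_0^\lambda\le T(e)+\gamma$.

**Step 3): Regularizing.** Set
$$h(z)=\min\Big\{1,\ \inf_x\,[h_0^\lambda(x)+\lambda d(x,z)^2]\Big\}.$$
Then $h\ge\min\{1,h_0\}$, so $h$ is admissible. Also $h^\lambda\le h_0^\lambda$. Each map $z\mapsto\sqrt{c+d(x,z)^2}$ with $c\ge0$ is 1-Lipschitz, so $\sqrt{h/\lambda}$ is too. Thus $(h,\lambda)$ is a certificate of value at most $T(e)+\gamma$. The statement for $H$ is symmetric. ∎

### A.2 Proof of Theorem 2

**Lemma 2 (Blocks).** Let $f$ be bounded and $\gamma>0$. There is a finite partition of $\mathbb R$ into intervals $I_1<I_2<\cdots$ whose masses $a_i=\Pr[f(X)\in I_i]$ and $b_i=\Pr[f(Y)\in I_i]$ satisfy:

1. $a_i+b_i>0$, and $a_i/b_i\in[0,\infty]$ is nondecreasing in $i$.
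2. $\mathbb E[f(X)\mid f(X)\in I_i]\le\mathbb E[f(Y)\mid f(Y)\in I_i]+\gamma$ whenever $a_ib_i>0$.

*Proof.* Let $\bar f=\gamma\lfloor f/\gamma\rfloor$. Consider intervals $I$ that are unions of cells $[j\gamma,(j+1)\gamma)$ and have positive total mass. Call $I$ good if
$$\mathbb E\big[\bar f(Y)-\bar f(X);\ f(X)\in I,\ f(Y)\in I\big]\ge0.$$
An interval with only one cell of positive mass is good, so a finite partition into good intervals exists. Take one with the fewest intervals. Goodness implies property 2.

Suppose that $a_ib_j>a_jb_i$ for some $j=i+1$. Let $\bar x_i$ and $\bar y_i$ be the conditional means of $\bar f(X)$ and $\bar f(Y)$ in block $i$. The cross terms in the expectation for $I_i\cup I_j$ are
$$a_ib_j(\bar y_j-\bar x_i)-a_jb_i(\bar x_j-\bar y_i).$$
If $a_jb_i=0$, the second term is absent and the first is nonnegative. Otherwise $\bar x_i\le\bar y_i\le\bar x_j\le\bar y_j$, and the difference is again nonnegative. So $I_i\cup I_j$ is good, contradicting minimality. ∎

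Scoring each point by the index of its block gives
$$R^{\rm hull}(f,Q)\le\tfrac12\sum_{i,j}a_{\min(i,j)}\,b_{\max(i,j)}.\tag{6}$$

**Proof of (a).** Let $f=g/\mu-h/\lambda$.

**Step 1): Pricing each movement.** Put $\Lambda=\lambda/p+\mu/(1-p)$ and $s=\lambda/(p\Lambda)\in(0,1)$. Define
$$C_+=h^\lambda(X_0)+\frac{\lambda D_+^2}s,\qquad C_-=g^\mu(Y_0)+\frac{\mu D_-^2}{1-s}.$$
Since $\lambda/s=p\Lambda$ and $\mu/(1-s)=(1-p)\Lambda$, the budget gives $\mathbb EC_++\mathbb EC_-\le U_++U_-$.

For $\phi\in[0,1]$ we have $\phi h(X)\le h^\lambda(X_0)+\phi\lambda D_+^2$. Also $\sqrt{g(X)/\mu}+D_+\ge\sqrt{g(X_0)/\mu}$. So (5) yields
$$\frac{C_+}\lambda+\phi f(X)\ \ge\ \phi\,\frac{g(X)}\mu+\Big(\frac1s-\phi\Big)D_+^2\ \ge\ \phi(1-s\phi)\,\frac{g(X_0)}\mu.\tag{7}$$
By symmetry,
$$\frac{C_-}\mu-\phi f(Y)\ \ge\ \phi\big(1-(1-s)\phi\big)\,\frac{h(Y_0)}\lambda.\tag{8}$$

**Step 2): Cancelling the scores.** Take the blocks of Lemma 2. Put $\alpha_i=a_i/\mu$, $\beta_i=b_i/\lambda$ and $m_i=\min\{\alpha_i,\beta_i\}$, and define
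$$\phi_i^+=\min\{1,\beta_i/\alpha_i\},\qquad\chi_i^+=\phi_i^+(1-s\phi_i^+),$$
$$\phi_i^-=\min\{1,\alpha_i/\beta_i\},\qquad\chi_i^-=\phi_i^-\big(1-(1-s)\phi_i^-\big).$$
Use (7) with $\phi=\phi_i^+$ on the event $f(X)\in I_i$, and divide by $\mu$. Use (8) with $\phi=\phi_i^-$ on the event $f(Y)\in I_i$, and divide by $\lambda$. Take expectations and add.

Since $\alpha_i\phi_i^+=\beta_i\phi_i^-=m_i$, the terms containing $f$ total at most $\gamma\sum_im_i\le\gamma/\mu$. Part 1 of Lemma 1, applied to $g(X_0)$ and $h(Y_0)$, then gives
$$\frac{U_++U_-}{\lambda\mu}+\frac\gamma\mu\ \ge\ \frac12\sum_{i,j}\Big[\alpha_i\alpha_j\min\{\chi_i^+,\chi_j^+\}+\beta_i\beta_j\min\{\chi_i^-,\chi_j^-\}\Big].\tag{9}$$

**Step 3): Comparing pairs of blocks.** Let $i\le j$. Then $\phi_i^+\ge\phi_j^+$ and $\phi_i^-\le\phi_j^-$, so
$$\min\{\chi_i^+,\chi_j^+\}\ge\phi_j^+(1-s\phi_i^+),\qquad\min\{\chi_i^-,\chi_j^-\}\ge\phi_i^-\big(1-(1-s)\phi_j^-\big).$$
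The bracket in (9) is therefore at least
$$m_j(\alpha_i-sm_i)+m_i\big(\beta_j-(1-s)m_j\big)=\alpha_i\beta_j-(\alpha_i-m_i)(\beta_j-m_j)=\alpha_i\beta_j.$$
The last equality holds because $\alpha_i>\beta_i$ forces $\alpha_j>\beta_j$. By (6), the right side of (9) is at least $R^{\rm hull}(f,Q)/(\lambda\mu)$. Let $\gamma\to0$.

**Proof of (b).** Apply Lemma 2 to $f=-h$. Let $\ell=a_i/b_i$ on the event $f(Y)\in I_i$, so that $\mathbb E\ell\le1$. Put $M=\min\{\ell,\ell'\}$, where $\ell'$ is an independent copy. Then (6) says $R^{\rm hull}(-h,Q)\le\frac12\mathbb EM$.

Property 2 of Lemma 2 gives $\mathbb Eh(X)\ge\mathbb E[\ell\,h(Y)]-\gamma$. By (4), (5), the Lipschitz condition and Lemma 1,
$$U_++\gamma\ \ge\ \mathbb E\Big[\ell\,h(Y)+\frac{\lambda D_-^2}k\Big]\ \ge\ \mathbb E\Big[\frac\ell{1+k\ell}\,h(Y_0)\Big]\ \ge\ \frac12\,\mathbb E\frac M{1+kM}.$$
Now $M-M/(1+kM)=\zeta(M^2)$, where $\zeta(u)=ku/(1+k\sqrt u)$. The derivative $\zeta'(u)=k(1+k\sqrt u/2)/(1+k\sqrt u)^2$ is positive and decreasing. Since $\mathbb EM^2\le\mathbb E[\ell\ell']\le1$, Jensen's inequality gives $\mathbb E\zeta(M^2)\le\zeta(1)=p$. Letting $\gamma\to0$ proves (b).

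Finally, (2) follows from (a), (b), (1) and Proposition 1. ∎

### A.3 Proof of Theorem 3

Let $m_0,\dots,m_N$ be a probability vector, and partition $\{0,\dots,N\}$ into consecutive blocks. The *mid-rank* $\rho_j$ is the mass of all earlier blocks plus half the mass of the block containing $j$.

**Lemma 3 (Random Pooling).** Let $0\le z_0\le\dots\le z_N$ be admissible under $m$. There is a random partition into consecutive blocks such that
$$\mathbb E\rho_j\le z_j,\qquad c_j(m_{j-1}+m_j)\le2(z_j-z_{j-1}),$$
where $c_j$ is the probability that $j-1$ and $j$ are in different blocks.

*Proof.* First suppose that all $m_j>0$. Choose $c$ so that $r_j=\min\{z_j,c\}$ has mean $\frac12$. Put $M_j=\sum_{i<j}m_i$. By Lemma 1, $r$ belongs to the bounded polytope
$$\sum_im_ir_i=\tfrac12,\qquad r_{j-1}\le r_j,\qquad\sum_{i<j}m_ir_i\ge\tfrac12M_j^2\qquad(1\le j\le N).$$
If the $j$-th prefix inequality is tight, comparison with the adjacent prefixes gives $r_{j-1}\le M_j-m_{j-1}/2$ and $r_j\ge M_j+m_j/2$. So at most one of the two inequalities with index $j$ is tight.

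A vertex has at least $N$ tight inequalities, hence exactly one for each $j$. It is therefore the mid-rank vector of a partition. Write $r=\mathbb E\rho$ as a mixture of vertices.

The difference $\rho_j-\rho_{j-1}$ is zero inside a block and at least $(m_{j-1}+m_j)/2$ across blocks. Its mean is $r_j-r_{j-1}\le z_j-z_{j-1}$. This proves both claims.

For general $m$, replace $m_j$ by $(1-\gamma)m_j+\gamma/(N+1)$ and $z_j$ by $z_j+\gamma$. This preserves admissibility, since $(t-\gamma)^2/2+\gamma(t-\gamma)\le t^2/2$. There are finitely many partitions, so a subsequential limit as $\gamma\to0$ finishes the proof. ∎

We now prove the theorem. If $p\ge1/22$, then $4p^{2/3}>\frac12$ and a constant scorer suffices. Assume $p<1/22$. Put $w=(2k)^{1/3}$ and $N=\lceil1/w\rceil$. Since $k<1/16$, we have $k\le w^2/4$. Fix a tail certificate $(h,\lambda)$ of value $U_+$ at budget $\epsilon/p$.

**Step 1): Random rounding.** Let $t_j=(jw)^2$ for $0\le j\le N$. Draw independent thresholds $\Theta_j$ uniformly from the cells $[t_{j-1},t_j]$, and set $J(t)=\#\{j:\Theta_j\le t\}$. Then $t_{J(t)}$ rounds $t\in[0,1]$ to an endpoint of its cell without bias. Let $m$ be the law of $J(h(Y_0))$.

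We claim that $z_j=t_j+w^2/2$ is admissible under $m$. The function $\Psi(t)=\sum_jm_j(t-t_j)_+$ vanishes for $t\le0$ and is affine on each cell. It equals $\mathbb E(t-h(Y_0))_+\le t^2/2$ at the grid points and for $t\ge t_N$. On a cell $[a^2,b^2]$, where $b=a+w$, it follows that
$$2\Psi(t)\le t^2+(t-a^2)(b^2-t)=t^2+tw^2-(t-ab)^2\le(t+w^2/2)^2.$$
This proves the claim.

**Step 2): Defining the scorer.** Independently of the thresholds, draw a partition from Lemma 3. Let $F(x)$ be minus the index of the block containing $J(h(x))$. Let $\kappa_{ij}$ be the expected loss of a positive at level $i$ against a negative at level $j$. Then $\sum_jm_j\kappa_{ij}=\mathbb E\rho_i\le t_i+w^2/2$.

We have $\mathbb E\kappa_F(x,y)=K(h(x),h(y))$, where
$$K(t,t')=\sum_{i,j}\Pr[J(t)=i]\,\Pr[J(t')=j]\,\kappa_{ij}.$$
Indeed, roundings in different cells are independent. Within cell $l$ their dependence is irrelevant, because $\kappa_{ij}=\frac12+\frac12c_l(i-j)$ is additive for $i,j\in\{l-1,l\}$.

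Fix $t\in[0,1]$ and put $L=K(t,\cdot)$. Unbiasedness gives
$$\mathbb EL(h(Y_0))\le t+w^2/2.\tag{10}$$
The function $L$ takes values in $[0,1]$, is nonincreasing, and is affine on each cell. Its drop $\Delta_j$ across cell $j$ is at most $c_j$. Hence
$$\sum_j\Delta_j\le1,\qquad\Delta_j(m_{j-1}+m_j)\le2(2j-1)w^2.\tag{11}$$

**Step 3): Moving the negatives.** Put $v_0=\sqrt{h(Y_0)}$, $v=\sqrt{h(Y)}$ and $\xi=(v_0-v)_+\le\sqrt\lambda D_-$. On $[(j-1)w,jw]$, the map $u\mapsto L(u^2)$ has Lipschitz constant at most
$$\sigma_j=\frac{2j\Delta_j}{(2j-1)w}.$$
Let $A_j$ be the event $(j-1)w\le v_0\le(j+\frac12)w$. We claim that
$$L(v^2)-L(v_0^2)\le\frac{\xi^2}k+\frac k4\sum_j\sigma_j^2\,\mathbb I[A_j].\tag{12}$$
If $\xi=0$, the left side is nonpositive. If $\xi\ge w/2$, then $\xi^2/k\ge1$. Otherwise $(v,v_0)$ meets $[(j-1)w,jw]$ only when $A_j$ occurs. With $\sigma$ the largest corresponding $\sigma_j$, the left side is at most $\sigma\xi\le\xi^2/k+k\sigma^2/4$. This proves (12).

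On $A_j$, the value $h(Y_0)$ lies in cell $j$ or in the lower half of cell $j+1$. It is then rounded to level $j-1$ or $j$ with probability at least $\frac12$. So $\Pr(A_j)\le2(m_{j-1}+m_j)$, and (11) gives
$$\frac k4\sum_j\sigma_j^2\Pr(A_j)\le k\sum_j\frac{4j^2}{2j-1}\Delta_j\le k(2N+2)\le\frac{2k}w+4k.\tag{13}$$

**Step 4): Adding the errors.** Combine (10), (12) and (13), and average over $t=h(X)$, which is independent of $(Y_0,Y)$. By (4),
$$\mathbb ER(F,Q)\le\mathbb Eh(X)+\frac\lambda k\mathbb ED_-^2+\frac{w^2}2+\frac{2k}w+4k\le U_++\tfrac32(2k)^{2/3}+4k.$$
Since $k\le\frac{22}{21}p$ and $p<\frac1{22}$, the last two terms total at most $\frac{22}{21}(2.382+1.428)\,p^{2/3}<4p^{2/3}$. The scorer $F$ does not depend on $Q$, so Proposition 1 completes the proof. ∎

### A.4 Proof of Theorem 4

Put $w=p^{1/3}/4\le1/8$ and $\epsilon=\frac5{32}p+w^5/4$. We use the coordinate $t=x^2$, in which $P_-$ is uniform on $[0,1]$.

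Under the scorer $-x$, a positive at coordinate $t$ loses exactly $t$ against $P_-$. This is also the cost of moving it there. Thus $T(e)\le e$ for every $e$, and
$$T\le\frac\epsilon p=\frac5{32}+\frac{w^2}{256}.\tag{14}$$

**Step 1): A family of attacks.** For $\theta\in[\frac14,\frac34]$, let $Q_+^\theta$ consist of Lebesgue measure on $[0,\frac14]$, an atom of mass $1/(8\theta)$ at $\theta$, and the remaining mass at 0. Its transport cost is $\frac1{32}+\frac18=\frac5{32}$.

Let $Q_-^\theta$ have density
$$q_\theta(s)=1+\tfrac12(\theta-s)\,\mathbb I[|\theta-s|\le w].$$
Its distribution function $G(s)=s+\frac14(w^2-(s-\theta)^2)_+$ transports it to $P_-$. This map moves mass $2w$, all located at $s\ge\frac18$. Each squared displacement satisfies
$$\big(\sqrt{G(s)}-\sqrt s\big)^2\le\frac{(w^2/4)^2}{4s}\le\frac{w^4}8.$$
So $\mathcal W(P_-,Q_-^\theta)\le w^5/4$, and every $Q^\theta$ lies in $\mathcal Q$.

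**Step 2): Averaging.** Fix a random scorer, and let $\kappa(t,s)$ be its expected pair loss. Then $\kappa(t,s)+\kappa(s,t)=1$. Draw $\theta$ uniformly from $[\frac14,\frac34]$. Put $\omega(t)=\min\{1,1/(4t)\}$, $\bar q=\mathbb E_\theta q_\theta$, and
$$A(t,s)=\begin{cases}\bar q(s),&0<t<\frac14,\\ \omega(t)\,q_t(s),&\frac14\le t\le\frac34.\end{cases}$$
The risk averaged over $\theta$ is at least
$$\iint_{(0,3/4)^2}\kappa(t,s)A(t,s)\,ds\,dt\ \ge\ \iint_{0<s<t<3/4}\min\{A(t,s),A(s,t)\}\,ds\,dt.\tag{15}$$

**Step 3): Bounding the minimum.** We have $\bar q\ge\frac12$ everywhere. Moreover $\bar q(s)\ge1$ for $s\le\frac12$, because the range of $\theta$ cuts the window $[s-w,s+w]$ only on the left. Hence $\bar q\ge\omega$.

Let $\delta=t-s>0$. There are three cases.

- If $s<\frac14$, then $A(s,t)=\bar q(t)\ge\omega(t)$. Also $A(t,s)\ge\omega(t)$, since $\bar q(s)\ge1$, and $q_t(s)\ge1$ when $t\ge\frac14$.
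- If $s\ge\frac14$ and $\delta>w$, the minimum equals $\omega(t)$.
- If $s\ge\frac14$ and $\delta\le w$, the minimum equals $A(t,s)=\omega(t)(1+\delta/2)$, because
$$A(s,t)=\omega(t)\Big(1+\frac\delta s\Big)\Big(1-\frac\delta2\Big)\ge\omega(t)\Big(1+\frac{4\delta}3\Big)\Big(1-\frac\delta2\Big)\ge\omega(t)\Big(1+\frac\delta2\Big).$$

Since $\omega\ge\frac13$ on $[\frac12,\frac34]$, the right side of (15) is at least
$$\int_0^{3/4}t\,\omega(t)\,dt+\int_{1/2}^{3/4}\omega(t)\int_0^w\frac\delta2\,d\delta\,dt\ \ge\ \frac5{32}+\frac{w^2}{48}.$$
This holds for every random scorer. With (14),
$$V-T\ge\Big(\frac1{48}-\frac1{256}\Big)w^2=\frac{13}{12288}\,p^{2/3}>\frac{p^{2/3}}{1000}.$$
The claims about $V-B$ follow from (2) and Theorem 3. ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** For any $p\in(0,1)$, the distribution-aware set lies inside $\mathcal Q$ with $\epsilon=p\epsilon_++(1-p)\epsilon_-$. As $p$ varies, $s=p\epsilon_+/\epsilon$ ranges over $(0,1)$.

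Proposition 1 gives $T(ce)\le cT(e)$ for $c\ge1$, and likewise for $H$. So (2) bounds both $B_{\rm Da}$ and $\frac12V_{\rm Da}^\le$ by $T(\epsilon_+)/s+H(\epsilon_-)/(1-s)$. Taking the infimum over $s$ proves the first claim.

Next, let $\gamma=\epsilon_-/\epsilon_+<1$ and choose $p=\gamma^{3/5}$. Then $\epsilon/p\le(1+\gamma^{2/5})\epsilon_+$. Theorem 3 and $T(\epsilon_+)\le\frac12$ give the upper bound.

The attacks of Section A.4 respect the budgets $\epsilon_+=5/32$ and $\epsilon_-=w^5/4$. They give $V_{\rm Da}\ge T(\epsilon_+)+w^2/48$, so the exponent is optimal. ∎

**Corollary 2.** A certificate gives a feasible point of (3) with the same value, by setting $h_j=h(y_j)$ and $\psi_i=h^\lambda(x_i)$.

Conversely, take a feasible point with $\lambda>0$. The function $h$ of Algorithm 1 satisfies $h(y_j)\ge\min\{1,h_j\}$ and $h^\lambda(x_i)\le\psi_i$. As in Step 3 of Section A.1, it is a certificate of no larger value. A feasible point with $\lambda=0$ has value at least $\max_jh_j\ge\frac12\ge T$. So (3) has value $T$.

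If $\lambda\mu>0$, Theorem 2(a) and (1) give the guarantee. Otherwise $T$ or $H$ equals $\frac12$, and the bound $R^\le\le2(T+H)$ is trivial. ∎
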